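# Lexicographic Bandits on Paths and Directed Cuts: Time–Regret Trade-offs and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the running time needed to attain known regret bounds for lexicographic linear bandits. With $m$ objectives and trade-off parameter $\lambda$, elimination achieves regret $\widetilde O(\Lambda^i(\lambda)d^{3/2}\sqrt T)$ on objective $i$, where $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. We consider two arm sets on which linear optimization is easy: the paths and the directed cuts of an acyclic graph with $d$ arcs. Our lower bounds assume the randomized Exponential Time Hypothesis and let $m$ grow with $d$. Running times omit factors polynomial in $m$ and $T$.

**(i)** For paths, $\lambda\le1$ and each fixed integer $h\ge1$, we achieve regret $\widetilde O((\Lambda^i(\lambda))^h d^{3/2}\sqrt T)$ in time $2^{O(d^{1/h}\log d)}$. At $\lambda=1$, where $\Lambda^m(\lambda)=m$, time $2^{o(d^{1/h})}$ cannot guarantee regret $\widetilde O(\mathrm{poly}(d)\,m^{h+1-\eta}\sqrt T)$ for any $\eta>0$, if noise may be correlated across objectives. The optimal exponent of $m$ is therefore a staircase in the running time.

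**(ii)** For each fixed $\lambda<1$ and $\eta>0$, paths admit regret $\widetilde O(d^{3/2+\eta}\sqrt T)$ in polynomial time. For directed cuts and each fixed rational $\lambda\in(1/\sqrt2,1]$, time $2^{o(d)}$ cannot guarantee regret $\mathrm{poly}(d,m)\,T^{1-\gamma}$ for any $\gamma>0$.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects an arm from a set $\mathcal A\subseteq\mathbb R^d$ and observes a noisy linear reward. Thompson sampling (TS) suits very large arm sets because each round needs just one linear optimization over $\mathcal A$ (Agrawal & Goyal, 2013). For example, it runs in polynomial time when the arms are the exponentially many routes through an acyclic network.

Lexicographic bandits have $m$ objectives, ranked by priority. Anonymous (n.d.), motivated in part by the efficiency of TS, combine it with the hierarchical elimination of Xue et al. (2024). Their algorithm DF-TSLB has regret $\widetilde O(\Lambda^i(\lambda)d^{3/2}\sqrt T)$, and they ask whether the factor $\Lambda^i(\lambda)$ can be removed. However, elimination optimizes over arms that satisfy up to $m$ additional inequalities per stage. On a combinatorial arm set, its direct implementation enumerates the arms.

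We ask how much of this guarantee survives without enumeration. Our contributions are as follows.

- For paths and $\lambda\le1$, we give an algorithm that trades running time against the power of $\Lambda^i(\lambda)$. For fixed $\lambda<1$, it matches the bound of DF-TSLB up to a factor $d^\eta$ in polynomial time.
- For paths and $\lambda=1$, we determine the optimal power under the randomized Exponential Time Hypothesis (rETH). In time $2^{O(d^\alpha)}$, with $0<\alpha<1$ and $1/\alpha$ not an integer, it is exactly $\lceil1/\alpha\rceil$. Thus a subexponential-time algorithm cannot remove $\Lambda^m(1)$, and must essentially pay at least its square.
- For directed cuts and fixed rational $\lambda\in(1/\sqrt2,1]$, regret $\mathrm{poly}(d,m)T^{1-\gamma}$ is impossible in time $2^{o(d)}$ under rETH. This range includes values of $\lambda$ for which $\Lambda^i(\lambda)\le4$ for all $i$.

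**Table 1:** Time and regret. Times omit $\mathrm{poly}(m,T)$ factors, and $h,\eta,\gamma$ are fixed. The last two rows assume rETH and concern the largest of the $m$ regrets.

| Result | Arms | $\lambda$ | Time | Regret |
|---|---|---|---|---|
| DF-TSLB | either | any | $2^{O(d)}$ | $\widetilde O(\Lambda^i d^{3/2}\sqrt T)$ |
| Theorem 1 | paths | $\le1$ | $2^{O(d^{1/h}\log d)}$ | $\widetilde O((\Lambda^i)^h d^{3/2}\sqrt T)$ |
| Theorem 1 | paths | fixed, $<1$ | $\mathrm{poly}(d)$ | $\widetilde O(d^{3/2+\eta}\sqrt T)$ |
| Theorem 2 | paths | $1$ | $2^{o(d^{1/h})}$ | not $\widetilde O(\mathrm{poly}(d)m^{h+1-\eta}\sqrt T)$ |
| Theorem 3 | cuts | fixed, in $(1/\sqrt2,1]$ | $2^{o(d)}$ | not $\mathrm{poly}(d,m)T^{1-\gamma}$ |

## 2 Related Work

We review work on lexicographic bandits and on the computational cost of learning.

**Lexicographic Bandits.** Hüyük & Tekin (2021) studied finitely many arms. Xue et al. (2024) introduced elimination based on $\lambda$, and Xue et al. (2025) and Anonymous (n.d.) treated linear rewards. Xue et al. (2026) also analyzed scalarization with weights $(1+\lambda)^{m-i}$. Scalarization is compatible with linear optimization, but its regret factor $\sum_{i\le m}(1+\lambda)^{i-1}$ is exponential in $m$ for every $\lambda>0$. On paths, these methods therefore offer either exponential time or an exponential regret factor. Theorem 1 avoids both.

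**Computation and Learning.** With one objective, linear optimization suffices for minimax regret on a fixed arm set (Gopalan, 2026). Computational barriers are known for reinforcement learning (Kane et al., 2022) and for robust bandits, even when planning is easy (Kosoy & Pathak, 2026). Like Kane et al., we reduce from Unique 3-SAT and simulate an environment after dropping the part of its reward that depends on the solution.

Two further ingredients have precedents. Recursive substitution of graphs was used to amplify the hardness of min–max shortest paths by Kasperski & Zieliński (2009). Estimating all paths from a few probe paths goes back to Awerbuch & Kleinberg (2008).

## 3 Problem Setting

**Notation.** Let $[m]=\{1,\dots,m\}$, with superscripts indexing objectives. We abbreviate $\Lambda^i(\lambda)$ to $\Lambda^i$. The parameter $\lambda\in[0,1]$ is known. For $v\in\mathbb R^m$, define
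$$\psi^i(v)=-v^i-\lambda\max\{0,v^1,\dots,v^{i-1}\},\qquad \mathcal C=\{v:\psi^i(v)\le0\ \text{ for all } i\}.$$
Thus $v\in\mathcal C$ exactly when each negative entry has magnitude at most $\lambda$ times some earlier entry.

**Arm Sets.** Let $G$ be a simple directed acyclic graph with $d\ge2$ arcs, each lying on a path from a source $s$ to a sink $s'$. The arm set $\mathcal A\subseteq\{0,1\}^d$ is fixed. It consists of the incidence vectors of one of two families:

- *Paths:* all directed $s$–$s'$ paths.
- *Directed cuts:* the sets of arcs leaving a vertex set $S$, where $s\in S$, $s'\notin S$, and no arc enters $S$.

Linear optimization with arbitrary signed weights takes polynomial time on both families. For paths it is dynamic programming, and for directed cuts it is the closure problem (Picard, 1976).

**Rewards.** The mean rewards are $\mu^i(x)=\langle\theta^i,x\rangle$, with $\|\theta^i\|_2\le d^{-1/2}$. Scaling the arms by $d^{-1/2}$ gives the usual unit-norm model. In round $t$ the agent plays $x_t$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, each $y_t^i-\mu^i(x_t)$ is 1-sub-Gaussian. As for DF-TSLB, the noise may be dependent across objectives.

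**Definition 1 (Bounded Trade-off)** *An instance has trade-off $\lambda$ if some arm $x^*$ satisfies*
$$\Delta(x):=\mu(x^*)-\mu(x)\in\mathcal C\quad\text{for all }x\in\mathcal A.\tag{1}$$

The first nonzero entry of a vector in $\mathcal C$ is positive. So (1) says precisely that $x^*$ is lexicographically optimal and that Eq. (3) of Anonymous (n.d.) holds. The regret on objective $i$ is $R^i(T)=\sum_{t\le T}\Delta^i(x_t)$.

**Definition 2 (Guarantee)** *An algorithm, given $G,m,T,\lambda$, guarantees regret $B(d,m,T)$ if, on every instance satisfying (1), $\max_iR^i(T)\le B(d,m,T)$ with probability at least $2/3$.*

Running time is the total over all rounds. We suppress polynomial factors in the bit length of the inputs.

**Complexity Assumptions.** The hypothesis rETH states that, for some $c>0$, 3-SAT on $n$ variables has no bounded-error randomized algorithm with time $O(2^{cn})$. *Unique 3-SAT* is 3-SAT under the promise of at most one satisfying assignment. We use three facts.

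- **(F1)** A randomized polynomial-time algorithm for Unique 3-SAT implies $\mathrm{NP}\subseteq\mathrm{BPP}$ (Valiant & Vazirani, 1986).
- **(F2)** Under rETH, for some $c>0$, Unique 3-SAT has no randomized algorithm with time $O(2^{cn})$ (Calabro et al., 2008).
- **(F3)** Under rETH, it has none with time $2^{o(|\varphi|)}$, where $|\varphi|$ is the number of literal occurrences in the formula.

Fact (F3) follows from (F2) and the sparsification lemma (Impagliazzo et al., 2001). For any $c>0$, that lemma writes a 3-CNF, in time $2^{cn}\mathrm{poly}(n)$, as a disjunction of at most $2^{cn}$ 3-CNFs of size $O_c(n)$ on the same variables. Each of them inherits the promise.

## 4 Algorithm and Lower Bounds

We first present the algorithm for paths, then its lower bound, and finally the lower bound for cuts. Proofs are in the appendices.

### 4.1 Paths: Recursive Arc Elimination

Condition (1) passes to subpaths. If $p^*$ is a subpath of $x^*$ and $p$ has the same endpoints, replacing $p^*$ by $p$ yields another arm. Hence
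$$\mu(p^*)-\mu(p)\in\mathcal C.\tag{2}$$
This suggests keeping one winning path for each pair of vertices. Each selection may multiply the estimation error by $O(\Lambda^i)$, so we use only $h$ levels of selection and join $r$ pieces at each level.

Given labels $\nu(e)\in\mathbb R^m$ on the arcs, let $\nu(p)$ be their sum along a path $p$.

---
**Algorithm 1** Path Tournament

**Input:** subgraph $G'$, labels $\nu$, accuracy $\varepsilon$, integers $r,h$

1. Let $P_0(a,b)$ be the empty path if $a=b$, the arc $ab$ if it lies in $G'$, and undefined otherwise.
2. For $k=1,\dots,h$ and each pair of vertices $a,b$:
   - Let $\mathcal S$ contain all defined concatenations $P_{k-1}(a_0,a_1)\cdots P_{k-1}(a_{r-1},a_r)$ with $a_0=a$ and $a_r=b$.
   - Let $P_k(a,b)$ be any $p\in\mathcal S$ such that
   $$\psi^i(\nu(p)-\nu(p'))\le4(4\Lambda^i)^{k-1}r^k\varepsilon\quad\text{for all }p'\in\mathcal S,\ i\in[m].\tag{3}$$
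   - If no member satisfies (3), take any member. If $\mathcal S=\emptyset$, leave $P_k(a,b)$ undefined.
3. Return $P=P_h$.
---

The learning algorithm uses this table to discard arcs and to build probe paths. Put $A^i=2(4r\Lambda^i)^h$ and $\iota=\lceil\log(2dmT/\delta)\rceil$.

---
**Algorithm 2** Recursive Arc Elimination (RAE)

**Input:** $G,m,T,\lambda,\delta,r,h$

Set $G_0=G$ and $\nu_0=0$. For phases $q=0,1,\dots$, stopping after $T$ rounds:

1. Run Algorithm 1 on $G_q$ and $\nu_q$ with accuracy $\varepsilon_q=2^{-q}$.
2. For each arc $e=ab$ of $G_q$, form the probes $x^+(e)=P(s,a)\,e\,P(b,s')$ and $x^-(e)=P(s,b)\,P(b,s')$.
3. Call a probe $x$ *good* if it is defined and $|\nu_q^i(x)-\nu_q^i(P(s,s'))|\le3A^i\varepsilon_q$ for all $i$.
4. Let $G_{q+1}$ consist of the arcs with two good probes. If there are none, play arbitrarily until round $T$.
5. For each $e\in G_{q+1}$, play each of its probes $16\iota/\varepsilon_q^2$ times. Let $\nu_{q+1}(e)$ be the average reward of $x^+(e)$ minus that of $x^-(e)$.
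---

**Theorem 1** *Suppose the arms are paths and (1) holds with $\lambda\le1$. Let $r\ge2$ and $h\ge1$ be integers with $r^h\ge d$. RAE uses $h\,d^{O(r)}\mathrm{poly}(m,T)$ arithmetic operations. With probability at least $1-\delta$, for every $i\in[m]$,*
$$R^i(T)\le\sum_{t=1}^T|\Delta^i(x_t)|\le128\,(4r\Lambda^i)^h\sqrt{d\,\iota\,T}.$$

**Remark 1** For fixed $h$, take $r=\lceil d^{1/h}\rceil$. The regret is then $\widetilde O((\Lambda^i)^hd^{3/2}\sqrt T)$ and the time is $2^{O(d^{1/h}\log d)}\mathrm{poly}(m,T)$.

For fixed $r$, take $h=\lceil\log_rd\rceil$. The time is then polynomial and the regret is $\widetilde O(\Lambda^id^{3/2+\log_r(4\Lambda^i)}\sqrt T)$. If $\lambda<1$ is fixed, choosing $r\ge(4/(1-\lambda))^{1/\eta}$ gives regret $\widetilde O(d^{3/2+\eta}\sqrt T)$, with only logarithmic dependence on $m$.

### 4.2 Paths: The Staircase at $\lambda=1$

RAE loses one factor $\Lambda^i$ per level. The next theorem shows that this loss is necessary.

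**Theorem 2** *Suppose the arms are paths and $\lambda=1$. Fix $C>0$ and $\eta,\gamma\in(0,1)$.*

*(a) Assume rETH and fix an integer $h\ge1$. No algorithm with running time $2^{o(d^{1/h})}\mathrm{poly}(m,T)$ guarantees regret $(d\log(2mT))^C\,m^{h+1-\eta}\sqrt T$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with running time $\mathrm{poly}(d,m,T)$ guarantees regret $(dm)^CT^{1-\gamma}$.*

**Corollary 1** *Assume rETH. Consider paths with $\lambda=1$, and fix $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb Z$. The least $\kappa$ for which regret $\mathrm{poly}(d,\log(mT))\,m^\kappa\sqrt T$ can be guaranteed in time $2^{O(d^\alpha)}\mathrm{poly}(m,T)$ is $\lceil1/\alpha\rceil$.*

**Proof:** Apply Remark 1 with $h=\lceil1/\alpha\rceil$ and Theorem 2(a) with $h=\lfloor1/\alpha\rfloor$. □

**Remark 2** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix a rational $\lambda\in[0,1]$. By Remark 1 and Theorem 2(b), paths admit polynomial time together with regret $\widetilde O(\mathrm{poly}(d,m)\sqrt T)$ if and only if $\lambda<1$. The barrier at $\lambda=1$ is computational, since DF-TSLB has regret $\widetilde O(md^{3/2}\sqrt T)$ there.

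### 4.3 Directed Cuts

**Theorem 3** *Suppose the arms are directed cuts. Fix a rational $\lambda\in(1/\sqrt2,1]$, $C>0$ and $\gamma\in(0,1)$. Under rETH, no algorithm with running time $2^{o(d)}\mathrm{poly}(m,T)$ guarantees regret $(dm)^CT^{1-\gamma}$. For running time $\mathrm{poly}(d,m,T)$, the same conclusion holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark 3** Take $\lambda=3/4$, so that $\Lambda^i\le4$. By enumeration, DF-TSLB obtains regret $\widetilde O(d^{3/2}\sqrt T)$ on every objective in time $2^{O(d)}\mathrm{poly}(m,T)$. Under rETH this time is optimal up to the constant in the exponent, even if regret $\mathrm{poly}(d,m)T^{0.99}$ is acceptable.

## 5 Paths vs. Cuts

Single-objective TS is efficient on both families. Their lexicographic versions differ in the following respects.

**Structure.** Once two vertices of the optimal path are guessed, the part between them is a subproblem that again satisfies (1). Our lower bound for paths must therefore accumulate estimation error through nested subproblems. Each level of nesting multiplies the size of the graph by the number of SAT variables, which produces the exponent $1/h$. For cuts, every wrong arm in our construction loses more on some linear form than it gains on any, by a constant factor. Repeating these forms at growing scales amplifies the error without enlarging the graph.

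**Assumptions.** Theorem 2 uses series-parallel graphs, a number of objectives polynomially larger than $d$, and noise shared between objectives. Theorem 3 uses $m=O(d\log d)$ objectives with independent noise, some of them noiseless.

**Theorems.** On paths, each fixed power of $\Lambda^i$ beyond the first buys a subexponential running time. On cuts, in the range of Theorem 3 and under rETH, no fixed power does.

## 6 Conclusion and Future Work

Efficient linear optimization does not suffice to attain the known lexicographic regret bounds efficiently, under standard complexity assumptions. On paths, we nearly attain them in polynomial time for fixed $\lambda<1$, and we determine the conditional staircase at $\lambda=1$. On directed cuts, subexponential time fails under rETH for fixed rational $\lambda\in(1/\sqrt2,1]$.

We do not settle directed cuts with $0<\lambda\le1/\sqrt2$, the best power of $d$ on paths, or the staircase under independent noise. Matroid bases and perfect matchings are natural families to study next.

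## References

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *ICML*, 2013.

Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3), 2008.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6), 2021.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

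D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. In *COLT*, 2022.

A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5), 2009.

V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. In *AAAI*, 2024.

B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. In *AAAI*, 2025.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

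## A Proof of Theorem 1

We start with two properties of $\psi$.

**Lemma 1** *(a) If $|v^j-w^j|\le\beta$ for all $j\le i$, then $|\psi^i(v)-\psi^i(w)|\le2\beta$.*

*(b) Let $0\le\zeta^1\le\dots\le\zeta^m$. If $\psi^i(v)\le\zeta^i$ and $\psi^i(-v)\le\zeta^i$ for all $i$, then $|v^i|\le\Lambda^i\zeta^i$ for all $i$.*

**Proof:** Part (a) holds because $1+\lambda\le2$. In part (b), the hypotheses give $|v^i|\le\zeta^i+\lambda\max_{j<i}|v^j|$, where an empty maximum is zero. Induction on $i$ finishes the proof, since $\Lambda^i=1+\lambda\Lambda^{i-1}$. □

Call labels $\nu$ *$\varepsilon$-accurate* on $G'$ if there are vectors $\pi(a)\in\mathbb R^m$, one per vertex, such that
$$\|\nu(ab)-\mu(ab)-\pi(a)+\pi(b)\|_\infty\le\varepsilon\quad\text{for every arc }ab\text{ of }G'.$$
The vectors $\pi$ telescope along paths. Hence, for paths $p,p'$ in $G'$ with the same endpoints and at most $\ell$ arcs each,
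$$\|(\nu(p)-\nu(p'))-(\mu(p)-\mu(p'))\|_\infty\le2\ell\varepsilon.\tag{4}$$

**Lemma 2** *Suppose $G'$ contains $x^*$ and $\nu$ is $\varepsilon$-accurate on $G'$. Let $p^*$ be a subpath of $x^*$ from $a$ to $b$ with at most $r^k$ arcs, where $0\le k\le h$. Then $P_k(a,b)$ is defined, and for all $i$,*
$$|\nu^i(P_k(a,b))-\nu^i(p^*)|\le E_k^i:=\big(2(4\Lambda^i)^k-2\big)r^k\varepsilon.$$

**Proof:** For $k=0$ we have $P_0(a,b)=p^*$, because the graph is simple. Let $k\ge1$, and note that $E_{k-1}^i$ is nondecreasing in $i$.

Every $p\in\mathcal S$ is a path with at most $r^k$ arcs. By (2), (4) and Lemma 1(a),
$$\psi^i(\nu(p^*)-\nu(p))\le4r^k\varepsilon.\tag{5}$$
Split $p^*$ into $r$ possibly empty pieces of at most $r^{k-1}$ arcs. By induction, concatenating their table entries gives a path $p_0\in\mathcal S$ with $|\nu^i(p_0)-\nu^i(p^*)|\le rE_{k-1}^i$ for all $i$. So for every $p\in\mathcal S$,
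$$\psi^i(\nu(p_0)-\nu(p))\le4r^k\varepsilon+2rE_{k-1}^i=4(4\Lambda^i)^{k-1}r^k\varepsilon.$$
Thus $p_0$ satisfies (3), and therefore so does the selected path $\hat p$. Apply (3) to $\hat p$ with $p'=p_0$, and then use Lemma 1(a) to replace $p_0$ by $p^*$. This gives
$$\psi^i(\nu(\hat p)-\nu(p^*))\le4r^k\varepsilon+4rE_{k-1}^i.$$
Together with (5) for $p=\hat p$, Lemma 1(b) yields
$$|\nu^i(\hat p)-\nu^i(p^*)|\le4\Lambda^i(r^k\varepsilon+rE_{k-1}^i)=\big(2(4\Lambda^i)^k-4\Lambda^i\big)r^k\varepsilon\le E_k^i.\qquad\square$$

The next lemma shows that a phase keeps the optimal path and plays only nearly optimal paths.

**Lemma 3** *Suppose $G_q$ contains $x^*$ and $\nu_q$ is $\varepsilon_q$-accurate on $G_q$. Then $G_{q+1}$ contains $x^*$, and every good probe $x$ has $|\Delta^i(x)|\le4A^i\varepsilon_q$ for all $i$.*

**Proof:** Since $r^h\ge d$, Lemma 2 with $k=h$ applies to every subpath of $x^*$, and $E_h^i\le(A^i-2d)\varepsilon_q$.

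For $e\in x^*$, both probes have a $\nu_q^i$-value within $2E_h^i$ of $\nu_q^i(x^*)$. The value of $P(s,s')$ is within $E_h^i$ of $\nu_q^i(x^*)$. Hence both probes are good.

For any good probe $x$, inequality (4) gives
$$|\Delta^i(x)|\le E_h^i+3A^i\varepsilon_q+2d\varepsilon_q\le4A^i\varepsilon_q.\qquad\square$$

We can now prove Theorem 1. The labels $\nu_0=0$ are 1-accurate with $\pi=0$. In phase $q$, put $\pi(a)=\mu(P(s,a))$. For a retained arc $e=ab$,
$$\mu(x^+(e))-\mu(x^-(e))=\mu(e)+\pi(a)-\pi(b).$$

The schedule of a phase is fixed at its start. In a completed phase, the error of $\nu_{q+1}^i(e)$ is a signed sum of $2n_q$ conditionally 1-sub-Gaussian terms, divided by $n_q=16\iota/\varepsilon_q^2$. Its magnitude exceeds $\varepsilon_q/2$ with probability at most $2\exp(-n_q\varepsilon_q^2/16)\le\delta/(dmT)$.

Take a union bound over arcs, objectives and at most $T$ phases. With probability at least $1-\delta$, all labels are accurate, and by induction Lemma 3 applies in every phase.

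Phase $q$ lasts $T_q\le32d\iota/\varepsilon_q^2$ rounds. Splitting the phases according to whether $\varepsilon_q\ge u:=8\sqrt{d\iota/T}$ gives
$$\sum_qT_q\varepsilon_q\le\frac{64d\iota}{u}+uT=16\sqrt{d\iota T}.$$
Multiplying by $4A^i$ proves the regret bound. Finally, a table has at most $h(d+1)^2$ entries to compute, each with at most $(d+1)^{r-1}$ candidates. This gives the operation count. □

## B From Low Regret to Satisfiability

Both lower bounds use the same reduction. Let $\varphi$ be a 3-CNF with at most one satisfying assignment, and let $\Gamma\ge1$ be an integer.

**Definition 3 (Encoding)** *An encoding of $\varphi$ with strength $\Gamma$ consists of an arm set, a marked arc $e_*$, signs $\sigma\in\{\pm1\}^d$, and linear forms $L=(L^1,\dots,L^{m-2})$ whose coefficients are at most $2\Gamma$ in magnitude. Each form is a public rational form plus at most one term $\sigma_ex_e$. Everything except the value of $\sigma$ is public. There must be an arm $x^\circ$, not public, such that for every arm $x$, with $v=L(x)-L(x^\circ)$:*

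- *(E1) $\psi^i(v)\le0$ for all $i\le m-2$;*
- *(E2) if $x_{e_*}\ne x^\circ_{e_*}$, then some entry of $v$ is at least $\Gamma$;*
- *(E3) $x^\circ_{e_*}=1$ if and only if $\varphi$ is satisfiable.*

**Lemma 4** *Given an encoding, set $T=4\Gamma^2$. Suppose an algorithm guarantees regret*
$$B(d,m,T)<\frac{\lambda T}{40d}=\frac{\lambda\Gamma\sqrt T}{20d}.\tag{6}$$
*Then one run of it, simulated from the public data, decides $\varphi$ correctly with probability at least $0.58$.*

**Proof:** Append the forms $L^{m-1}(x)=\lambda\Gamma x_{e_*}$ and $L^m(x)=-\lambda\Gamma x_{e_*}$. Set $\varepsilon=1/(20d\Gamma)$ and $\mu=-\varepsilon L$. By (E1) and (E2), condition (1) holds with $x^*=x^\circ$. All entries of $\theta^i$ are at most $1/(10d)$ in magnitude, so the norm bound holds.

In round $t$, draw independent signs $Y_{t,e}\in\{\pm1\}$ with means $\varepsilon\sigma_ex_{t,e}$. The reward $y_t^i$ is $-\varepsilon L^i(x_t)$ with the term $\varepsilon\sigma_ex_{t,e}$, if present, replaced by $Y_{t,e}$. Each noise is centered and has range at most 2, so it is 1-sub-Gaussian.

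The last two objectives give
$$\max\{R^{m-1}(T),R^m(T)\}=\frac{\lambda}{20d}\,\big|\{t:x_{t,e_*}\ne x^\circ_{e_*}\}\big|.$$
By (6), with probability at least $2/3$ a strict majority of the bits $x_{t,e_*}$ equal $x^\circ_{e_*}$. By (E3), that majority decides $\varphi$.

The simulation uses uniform signs $Y_{t,e}$ instead, so it does not need $\sigma$. It has the same possible transcripts as the true instance. A sign with mean $a$ has KL divergence at most $a^2$ from a uniform sign. By the chain rule, the divergence between the two runs is at most $Td\varepsilon^2\le1/100$. Pinsker's inequality bounds their total variation distance by $0.08$. □

Independent repetitions raise the success probability to any desired constant.

## C Proof of Theorem 2

Let $\lambda=1$, and let $\varphi$ have variables $b_1,\dots,b_n$ with $n\ge2$. We may assume that it has $O(n^3)$ clauses, each on distinct variables. By adding one fresh variable, we may also assume that it contains the unit clause $b_1$.

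**Lemma 5** *Fix $h\ge1$. For every integer $Q\ge1$, $\varphi$ has a path encoding with*
$$\Gamma=Q^{h+1},\qquad n^h\le d\le6n^h,\qquad m=O_h(n^{h+3}Q).$$
*Its public data can be computed in time $\mathrm{poly}(n,Q)$.*

**Proof:** For a sequence $J$ over $[n]$ of length at most $h$, let $\varphi_J=\varphi\wedge\bigwedge_{j\in J}b_j$. Call $J$ *live* if $\varphi_J$ is satisfiable. The *height* of $J$ is $h-|J|$, and $Jj$ denotes $J$ followed by $j$.

*The graph.* We define two-terminal graphs $G_J$ recursively. Each has a bypass arc from its source to its sink, in parallel with a branch that starts with an entry arc $e_J$. At height 0, the branch ends with one further arc. At positive height, it continues through $G_{J1},\dots,G_{Jn}$ in series. Let $G=G_\emptyset$ and $e_*=e_\emptyset$. There are between $n^h$ and $2n^h$ sequences, each contributing two or three arcs.

Write $x_J$ for the coordinate of $e_J$. Paths correspond exactly to choices of bits $x_J$ with $x_{Jj}\le x_J$. Define $x^\circ_J=1$ if and only if $J$ is live. This is a path, because prefixes of live sequences are live, and it satisfies (E3).

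If $J$ is live and has positive height, then $(x^\circ_{Jj})_{j\in[n]}$ is the unique solution of $\varphi$. In particular, it satisfies $\varphi_J$, and $x^\circ_{J1}=1$.

*The forms.* Each $J$ owns a block of forms, and blocks are listed in order of increasing height.

At height 0, let $\sigma_J$, the sign of $e_J$, be $-1$ if $J$ is live and $+1$ otherwise. For $g=1,\dots,Q$, the block lists
$$(2g-1)x_J+\sigma_Jx_J,\qquad\text{then}\qquad-2g\,x_J.$$

At height $k\ge1$, put $c=Q^k/3$. For a clause $K$ of $\varphi_J$, let $N_K(x)$ be the sum of its literals, reading $b_j$ as $x_{Jj}$ and $\neg b_j$ as $x_J-x_{Jj}$. Then $N_K(x)=0$ if $x_J=0$. Otherwise $N_K(x)\in\{0,1,2,3\}$ counts the literals of $K$ made true by $(x_{Jj})_j$. For $g=3,\dots,3Q$, the block lists
$$c\,(g\,x_J-N_K(x))\ \text{ for every clause }K\text{ of }\varphi_J,\qquad\text{then the closing form}\quad-c\,g\,x_J.$$
The bounds on $m$ and on the coefficients follow directly.

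*Verification.* Fix a path $x$ and let $v=L(x)-L(x^\circ)$. We prove two claims about the block of $J$, by induction on its height $k$.

1. Each negative entry in the block has magnitude at most some earlier entry of $v$.
2. If $x_J\ne x_J^\circ$, the block contains an entry of at least $Q^{k+1}$.

At height 0, the block vanishes if $x_J=x_J^\circ$. Otherwise it equals
$$(2,-2,4,-4,\dots,2Q,-2Q)\quad\text{or}\quad(0,2,-2,4,\dots,-(2Q-2),2Q),$$
according as $x_J^\circ=0$ or $x_J^\circ=1$. Both claims hold.

At height $k\ge1$ there are four cases.

- $x_J=x_J^\circ=0$. The block vanishes.
- $x_J=1$ and $x_J^\circ=0$. Then $\varphi_J$ is unsatisfiable, so $N_K(x)=0$ for some $K$. At step $g$, all clause entries are nonnegative and one of them equals $cg$. It covers the closing entry $-cg$. At the last step it equals $3Qc=Q^{k+1}$.
- $x_J=0$ and $x_J^\circ=1$. Then $N_K(x^\circ)\ge1$ for all $K$. At step $g$, the clause entries are at least $-c(g-1)$ and the closing entry is $cg$. For $g>3$, the previous closing entry covers the clause entries. For $g=3$, we have $x_{J1}=0\ne x^\circ_{J1}$, so the block of $J1$ contains an entry of at least $Q^k=3c$. The last closing entry is $Q^{k+1}$.
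- $x_J=x_J^\circ=1$. The closing entries vanish and the clause entries lie in $[-3c,3c]$. If one is nonzero, then $x_{Jj}\ne x^\circ_{Jj}$ for some $j$. The block of $Jj$ then contains an entry of at least $3c$.

Claim 1 gives (E1), and Claim 2 for $J=\emptyset$ gives (E2). □

We now complete the proof of Theorem 2.

*Part (a).* Take $Q=n^D$ for a constant integer $D$. Then $m$ and $T=4Q^{2h+2}$ are polynomial in $n$. For large $n$, the supposed guarantee is at most $n^{C'}Q^{h+1-\eta}\sqrt T$, where $C'$ depends only on $C$ and $h$. The right side of (6) is at least $Q^{h+1}\sqrt T/(120n^h)$.

If $D\eta>C'+h$, then (6) holds for large $n$. Lemma 4 then solves Unique 3-SAT in time $2^{o(d^{1/h})}\mathrm{poly}(n)=2^{o(n)}$, which contradicts (F2).

*Part (b).* Take $Q=n^{h+3}$, so that $d,m=O_h(Q^2)$. Condition (6) becomes $T^\gamma>40d(dm)^C$. It holds for large $n$ if the constant $h$ satisfies $(2h+2)\gamma>4C+2$. The reduction takes polynomial time, so (F1) gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

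## D Proof of Theorem 3

Fix a rational $\rho$ with $1/\sqrt2<\rho<\lambda$.

**Constraints.** We first convert $\varphi$ into a system of constraints. Each constraint is a set of at most three Boolean variables, exactly one of which must be true.

Write $\varphi$ as a circuit of size $O(|\varphi|)$, built from NOT gates and NOR gates with two distinct inputs, in which every wire leads to the output. Use one variable per wire, and encode the circuit as follows.

- For $z=\mathrm{NOT}(a)$, use the constraint $\{a,z\}$.
- For $z=\mathrm{NOR}(a,b)$, use $\{z,a,w_1\}$, $\{z,b,w_2\}$ and $\{w_1,w_2,w_3\}$, with fresh variables $w_1,w_2,w_3$.
- For the output wire $z$, use $\{z\}$.

In a NOR gate with $a=b=0$, we have $w_1=w_2=1-z$, which forces $z=1$. Otherwise $z=0$, $w_1=1-a$ and $w_2=1-b$. In each case the fresh variables have exactly one valid setting.

The system therefore has at most one solution, and has one exactly when $\varphi$ is satisfiable. Its hypergraph is connected.

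**The Graph.** Create a *value* $(z,\beta)$ for each variable $z$ and each $\beta\in\{0,1\}$. Create an *option* for each constraint and each of its satisfying local assignments. An option *uses* the values in its assignment. Within one constraint, a value is used by at most two options. Values and options are called *elements*.

The vertices of $G$ are $s$, $s'$ and the elements. There are arcs $s\to a$ and $a\to s'$ for every element $a$, and an arc $w\to u$ whenever the option $u$ uses the value $w$. Thus $d=\Theta(|\varphi|)$.

Directed cuts correspond exactly to the sets $X$ of elements that contain every value used by one of their options. The coordinate $x_a$ of the arc $a\to s'$ indicates whether $a\in X$.

Let $X^\circ$ be empty if the system has no solution. Otherwise, let it consist of the values and options that agree with the solution. Let $x^\circ$ be the corresponding arm. Mark the arc from the sole option of the output constraint to $s'$. Then (E3) holds.

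**The Basic Forms.** Let $F$ list the following $O(d)$ linear forms:

1. $x_w-\frac12\sum_ux_u$, for each constraint $K$ and each value $w$ of a variable in $K$, where $u$ ranges over the options of $K$ that use $w$;
2. $\frac12(x_u+x_{u'})$, for each pair of distinct options of one constraint;
3. $-\rho x_u$, for each option $u$.

**Lemma 6** *For an arm $x\ne x^\circ$, let $M$ be the largest entry of $F(x)-F(x^\circ)$. Then $\rho\le M\le1$, and every entry is at least $-\rho M$.*

**Proof:** We first bound all entries. Consider a form of type 1.

- If $w\notin X^\circ$, no option using $w$ lies in $X^\circ$. The entry is $0$ if $w\notin X$, and it lies in $[0,1]$ if $w\in X$.
- If $w\in X^\circ$, exactly one option in the sum lies in $X^\circ$. The entry is $-\frac12$ if $w\notin X$, and it lies in $[-\frac12,\frac12]$ if $w\in X$.

Entries of type 2 lie in $[-\frac12,1]$, since $X^\circ$ has at most one option per constraint. Entries of type 3 lie in $[-\rho,\rho]$.

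*Case $X\subsetneq X^\circ$.* Some option of $X^\circ$ is missing from $X$, because a missing value excludes the options that use it. Hence $M\ge\rho$. No entry of type 3 is negative, so all entries are at least $-\frac12\ge-\rho^2\ge-\rho M$.

*Case $X\not\subseteq X^\circ$.* All entries are at least $-\rho$, so it suffices to show $M=1$. Call the elements of $X\setminus X^\circ$ *extra*. Every extra option uses an extra value. So the set $Z$ of variables with an extra value is nonempty.

Suppose no entry equals 1. The forms of type 2 show that each constraint has at most one extra option. The forms of type 1 show that each extra value is used, in every constraint containing its variable, by an option in $X$. That option is necessarily extra.

Therefore each constraint $K$ meeting $Z$ has exactly one extra option $u_K$, and $u_K$ uses all extra values of the variables in $K$. In particular, each variable in $Z$ has exactly one extra value. We now reach a contradiction in both possible situations.

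- Suppose the system has a solution, and flip it on $Z$. For $K$ meeting $Z$, the values used by $u_K$ lie in $X$. Those at variables outside $Z$ therefore lie in $X^\circ$. So $u_K$ is the restriction of the flipped assignment to $K$. Other constraints are unaffected, and we have found a second solution.
- Suppose the system has no solution. Then every element of $X$ is extra, so each constraint meeting $Z$ is contained in $Z$. By connectivity, $Z$ contains every variable. The extra values then form a solution.

Hence $M=1$. □

**The Encoding.** Given $\Gamma\ge1$, let $H$ be the least integer with $\lambda\rho(\lambda/\rho)^H\ge\Gamma$.

First list the forms $\sigma_ax_a$, one per element, with $\sigma_a=1-2x_a^\circ$. Their entries in $v=L(x)-L(x^\circ)$ are $|x_a-x_a^\circ|$. These are nonnegative, and one of them equals 1 whenever $x\ne x^\circ$. Then list the blocks
$$c_0F,\ c_1F,\ \dots,\ c_HF,\qquad c_j=\lambda(\lambda/\rho)^j.$$

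Fix $x\ne x^\circ$ and apply Lemma 6. Entries in block 0 are at least $-\lambda$, so the earlier entry 1 covers them. Entries in block $j\ge1$ are at least $-\rho c_jM=-\lambda c_{j-1}M$, and block $j-1$ contains the entry $c_{j-1}M$. This proves (E1).

The last block contains an entry of at least $\rho c_H\ge\Gamma$, which proves (E2). By minimality of $H$, all coefficients are at most $c_H<\lambda\Gamma/\rho^2\le2\Gamma$ in magnitude. We thus have an encoding of strength $\Gamma$ with $m=O_\lambda(d\log(2\Gamma))$.

Finally, take $\Gamma=d^D$ for a constant integer $D$ with $2D\gamma>2C+2$. Then $m=O(d\log d)$ and $T=4d^{2D}$. For large $d$,
$$(dm)^CT^{1-\gamma}<\frac{\lambda T}{40d},$$
so Lemma 4 decides $\varphi$. The public data are computable in polynomial time, and $d=\Theta(|\varphi|)$. Running time $2^{o(d)}\mathrm{poly}(m,T)$ therefore contradicts (F3), and polynomial running time implies $\mathrm{NP}\subseteq\mathrm{BPP}$ by (F1). □
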